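# The Computational Limit of Maximum Likelihood for One Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of the rank constrained maximum likelihood estimator for one bit matrix completion when the data really come from the model. We prove that the estimator is NP-hard to approximate to within a small constant fraction of the minimax statistical error. This holds under uniform sampling, with the correct logistic link and the correct rank, for an incoherent true matrix with bounded entries, and even if the algorithm is told the true matrix. We also show that two convex programs approximate the estimator to any fixed fraction of the statistical error once the smallest singular value exceeds a constant multiple of the noise level. For entries bounded by a large constant $\alpha$, the transition between the two regimes occurs at signal-to-noise ratio $e^{\Theta(\alpha)}$.

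## 1 Introduction

One bit matrix completion asks for a low-rank matrix given noisy signs of a random subset of its entries. Davenport et al. [12] introduced the problem and analyzed a nuclear norm constrained likelihood, and Cai and Zhou [7] treated the max norm. Bhaskar and Javanmard [6] and Ni and Gu [23] constrained the rank itself. A closely related estimator is known in psychometrics as joint maximum likelihood [10]. For an $n\times n$ matrix of rank $r$ observed on a set $\Omega$, Ni and Gu bounded the normalized error of the rank constrained estimator by $\mathcal O(\sqrt{rn\log n/|\Omega|})$. They also proposed a greedy algorithm, and stated that its optimization error vanishes at a linear rate.

Whether this estimator can be computed is a different question from whether its error rate can be matched. Convex relaxation matches the rate [20], and first order methods converge up to the statistical error [1, 11]. Sharper analyses are available when all factors are strong [9, 19]. On the negative side, low-rank fitting with missing or weighted entries is NP-hard [25, 15, 16, 8]. Those reductions choose the observed positions and values adversarially, so they do not apply to data drawn from the model. The lower bound of [28] for sparse regression allows random noise, but uses an adversarial design.

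In this paper, we show that the statistical error is a barrier for every efficient algorithm. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimization error cannot be made smaller than a constant fraction of the statistical error, either in likelihood or in Frobenius norm. The reduction chooses only the true matrix, and the model generates the sampling pattern and the noise. To our knowledge, this is the first NP-hardness result for a low-rank likelihood on such data. We complement it with an algorithm that passes the barrier above a constant signal-to-noise ratio, with no dependence on the rank, the condition number or $\log n$.

The source of the hardness is overfitting. A unit of rank that carries signal raises the log-likelihood by about $n$ over its value at the truth. A unit that is free to follow the noise raises it by about $2n$, an instance of the irregular behavior of likelihood ratios at singular points [13]. The estimator therefore searches for a nearly equivalent description of the signal that uses fewer dimensions. We construct a true matrix that has such a description exactly when a given formula is satisfiable.

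Section 2 describes the model, the estimator and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation** We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_{S_q}$ and $\|\cdot\|_\infty$ for the Frobenius, spectral, nuclear, Schatten and elementwise maximum norms, and $\sigma_k$ for the $k$th singular value. The elementwise product is $\circ$. The matrix $\mathbf A_S$ equals $\mathbf A$ on the set of positions $S$ and is zero elsewhere. The tangent space at a matrix with compact singular value decomposition $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ is $T=\{\mathbf A\mathbf V^\top+\mathbf U\mathbf B^\top\}$. The projections onto $T$ and its orthogonal complement are $\mathcal P_T$ and $\mathcal P_T^\perp$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 2 The Estimator and Algorithm

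### 2.1 Probabilistic Model

Let $\mathbf X^*\in\mathbb R^{n\times n}$ have rank $r$, and let $g(x)=e^x/(1+e^x)$. Each position belongs to $\Omega$ independently with probability $p$. For $(i,j)\in\Omega$ we observe an independent sign $Y_{ij}$ with $\mathbb P(Y_{ij}=1)=g(X^*_{ij})$. Put
$$d=pn,\qquad \tau=\sqrt{n/p},\qquad \rho=\sqrt{rn/p}.$$
Here $\tau$ is the noise level for a singular value, and $\rho$ is the order of the minimax Frobenius error. Indeed, $\rho/n=\sqrt{rn/\mathbb E|\Omega|}$.

### 2.2 Constrained Maximum Likelihood Estimator

The estimator of [6, 23] is any minimizer $\widehat{\mathbf X}$ of
$$f_\Omega(\mathbf X)=-\sum_{(i,j)\in\Omega}\log g(Y_{ij}X_{ij})$$
over
$$\mathcal C_{\rm rank}(\alpha,r)=\{\mathbf X:\|\mathbf X\|_\infty\le\alpha,\ \operatorname{rank}(\mathbf X)\le r\}.$$
We assume $\alpha\ge1$ throughout.

Our positive result concerns Algorithm 1. It is a form of truncated nuclear norm minimization [18], or rank correction [22]. What is new is the guarantee that it tracks $\widehat{\mathbf X}$.

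**Algorithm 1** Two-Step Approximation of the Estimator

1. **Input:** the data, $\alpha$, $r$, $p$ and a parameter $\Lambda$. Set $\lambda=\Lambda\sqrt d$ and $\mathbf S^0=\mathbf 0$.
2. **For** $t=1,2$:
   - $\mathbf X^t\leftarrow\operatorname{argmin}_{\|\mathbf X\|_\infty\le\alpha}\ f_\Omega(\mathbf X)+\lambda\big(\|\mathbf X\|_*-\langle\mathbf S^{t-1},\mathbf X\rangle\big)$.
   - $\mathbf S^t\leftarrow\sum_{k\le r}\mathbf u_k\mathbf v_k^\top$, where $(\mathbf u_k,\mathbf v_k)$ are the leading singular vectors of $\mathbf X^t$.
3. **Output:** $\mathbf X^2$ and $f_\Omega(\mathbf X^2)$.

Both programs are convex. Inverse polynomial precision suffices for every computation in this paper, so we ignore rounding.

## 3 Main Theory

We first say what it means to approximate the estimator.

**Definition 3.1.** The three *tasks at accuracy* $\varepsilon$ are to output

- **(V)** a number within $\varepsilon rn$ of $f_\Omega(\widehat{\mathbf X})$;
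- **(F)** a matrix $\mathbf X\in\mathcal C_{\rm rank}(\alpha,r)$ with $f_\Omega(\mathbf X)\le f_\Omega(\widehat{\mathbf X})+\varepsilon rn$;
- **(D)** a matrix $\mathbf X$, of any rank, with $\|\mathbf X-\widehat{\mathbf X}\|_F\le\varepsilon\rho$ for some minimizer $\widehat{\mathbf X}$.

Both theorems concern the following instances, where $\delta\in(0,1]$ is fixed.

**Assumption 3.2** (Signal-to-noise ratio $\theta$)**.** We have $p\ge n^{\delta-1}$. The matrix $\mathbf X^*=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ has rank $r$ and satisfies $\|\mathbf X^*\|_\infty\le\alpha/2$ and $\sigma_r(\mathbf X^*)\ge\theta\tau$. It is *incoherent*: every row of $\mathbf U$ and $\mathbf V$ has squared norm at most $L/n$, where $L=d^{1/20}$. In particular, $r\le L$.

**Theorem 3.3** (Computational lower bound)**.** There are universal constants $\alpha_0,\varepsilon_0>0$ with the following property. Fix a rational $\alpha\ge\alpha_0$ and a polynomial-time computable sampling rate $p(n)\in[n^{\delta-1},1]$. Suppose that a randomized polynomial-time algorithm solves one of (V), (F), (D) at accuracy $\varepsilon_0$, with probability at least $2/3$, on all sufficiently large instances that have this sampling rate and satisfy Assumption 3.2 with $\theta=e^{\alpha/13}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds if the algorithm also receives $\mathbf X^*$.

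**Remark 3.4.** The order of accuracy is sharp for (V) and (D). Step 1 of Section 4.4 shows that nuclear norm penalization solves both at accuracy $e^{C\alpha}$, with no condition on $\sigma_r(\mathbf X^*)$. Theorem 3.5 of [23] asserts that feasible iterates approach the optimal value geometrically. By Theorem 3.3, no such guarantee can hold in polynomial time, for any algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true when every entry is observed.

The next theorem shows that the barrier disappears at a larger constant signal-to-noise ratio.

**Theorem 3.5** (Optimization error)**.** There is a universal constant $C_0$ with the following property. Fix $\alpha\ge1$ and $\varepsilon\in(0,1)$, and let $\Lambda=(e^\alpha/\varepsilon)^{C_0}$. Suppose Assumption 3.2 holds with $\theta=\Lambda^3$ and $n$ is sufficiently large. With probability at least $0.9$, Algorithm 1 satisfies, for every minimizer $\widehat{\mathbf X}$,
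$$|f_\Omega(\mathbf X^2)-f_\Omega(\widehat{\mathbf X})|\le\varepsilon rn,\qquad\|\mathbf X^2-\widehat{\mathbf X}\|_F\le\varepsilon\rho.$$

We do not claim that $\mathbf X^2$ has rank exactly $r$. Together, the two theorems locate the transition.

**Corollary 3.6.** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix a sufficiently small $\varepsilon>0$. Let $\theta^*(\alpha)$ be the infimum of the ratios $\theta$ at which (V) can be solved at accuracy $\varepsilon$ in randomized polynomial time. Then $\log\theta^*(\alpha)=\Theta(\alpha)$ for rational $\alpha\ge\alpha_0$. The same holds for (D).

## 4 Proof of the Main Theory

Asymptotic notation refers to $n\to\infty$ with $\alpha,\delta,\varepsilon$ fixed. We often use the identities $\sqrt d\,\tau=n$, $p\rho=\sqrt{rd}$ and $p\rho^2=rn$. Put $\eta=d^{-1/10}$.

### 4.1 Preliminary Lemmas

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$, let $W_{ij}=g'(X^*_{ij})$, and let $\mathbf G=-\nabla f_\Omega(\mathbf X^*)$. The entries of $\mathbf G$ are independent, centered and bounded by one, with variances $pW_{ij}$. The gain in log-likelihood is
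$$\ell(\boldsymbol\Delta):=f_\Omega(\mathbf X^*)-f_\Omega(\mathbf X^*+\boldsymbol\Delta)=\langle\mathbf G,\boldsymbol\Delta\rangle-\sum\omega_{ij}\kappa_{ij}(\Delta_{ij}),$$
where $\kappa_{ij}(t)=\int_0^t\big(g(X^*_{ij}+u)-g(X^*_{ij})\big)du$. Each $\kappa_{ij}$ is convex and 1-Lipschitz, and $0\le\kappa_{ij}(t)\le t^2/8$. We write $\ell_S$ for the contribution of the positions in $S$.

We use two standard facts. First, consider an $n\times n$ matrix with independent centered entries bounded by one, whose variances sum to at most $v\ge\log n$ in every row and column. Its spectral norm is at most $C\sqrt v$, both in expectation and with probability $1-o(1)$ [5]. We therefore assume $\|\mathbf G\|_2\le C\sqrt d$.

Second, let $\Xi_{ij}$ be $\omega_{ij}$ times an independent random sign. For deterministic $a$-Lipschitz functions $\phi_{ij}$ vanishing at zero and a deterministic set $\mathcal A$, symmetrization and contraction [21] give
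$$\mathbb E\sup_{\mathbf A\in\mathcal A}\Big|\sum_S(\omega_{ij}-p)\phi_{ij}(A_{ij})\Big|\le4a\,\mathbb E\sup_{\mathbf A\in\mathcal A}|\langle\boldsymbol\Xi_S,\mathbf A\rangle|.\tag{4.1}$$

Let $\bar\kappa_{ij}$ equal $\kappa_{ij}$ on $[-\eta,\eta]$ and follow the tangent lines outside. It is convex and $\eta$-Lipschitz, and $0\le\bar\kappa_{ij}\le\kappa_{ij}$. By (4.1) and Markov's inequality, with probability $1-o(1)$,
$$\sup_{\|\boldsymbol\Delta\|_*\le r\tau\log n}\Big|\sum(\omega_{ij}-p)\bar\kappa_{ij}(\Delta_{ij})\Big|=o(rn).\tag{4.2}$$

The first lemma is a form of restricted strong convexity.

**Lemma 4.1.** Let $S$ have at most $m$ positions in each row and column. Suppose $w_-\le W_{ij}\le w_+$ on $S$ and $pmw_-\ge\log n$. Fix $k\ge1$. With probability at least $0.99$,
$$\ell_S(\boldsymbol\Delta)\le C\alpha\frac{w_+}{w_-}km-\frac{pw_-}{8\alpha}\|\boldsymbol\Delta_S\|_F^2$$
for every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_\infty\le2\alpha$ that agrees on $S$ with a matrix of nuclear norm at most $\sqrt k\|\boldsymbol\Delta_S\|_F$.

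*Proof.* Since $|(\log g')'|\le1$, we have $\kappa_{ij}\ge W_{ij}\psi$ with $\psi(t)=e^{-|t|}-1+|t|$, as in [3]. The function $\psi$ is 1-Lipschitz, and $\psi(t)\ge t^2/(2+|t|)\ge t^2/(4\alpha)$ for $|t|\le2\alpha$. With $h=pw_-/(8\alpha)$, we get
$$\ell_S(\boldsymbol\Delta)\le\langle\mathbf G_S,\boldsymbol\Delta\rangle+w_-\sum_S(p-\omega_{ij})\psi(\Delta_{ij})-2h\|\boldsymbol\Delta_S\|_F^2.$$
Let $Z(u)$ be the supremum of the sum of the first two terms over admissible $\boldsymbol\Delta$ with $\|\boldsymbol\Delta_S\|_F\le u$. The two facts above give $\mathbb EZ(u)\le au$, where $a=C\sqrt{pw_+mk}$.

Put $u_j=800\cdot2^ja/h$. By Markov's inequality, $Z(u_j)\le hu_j^2/4$ for all $j\ge0$, except with probability $\sum_j4a/(hu_j)=0.01$. On this event, $\ell_S(\boldsymbol\Delta)\le hu_0^2-h\|\boldsymbol\Delta_S\|_F^2$. $\square$

The second lemma turns a linear fit of the noise into a matrix of the correct rank.

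**Lemma 4.2.** Let $\mathbf Z$ be a deterministic incoherent matrix of rank $k\le r$, with $\sigma_k(\mathbf Z)\ge\theta'\tau$ for some $\theta'\ge1$, and let $T$ be its tangent space. Let $\mathcal L:T\to T$ be a deterministic linear map of norm at most a constant $a\ge1$, and put $\mathbf H=p^{-1}\mathcal L(\mathcal P_T\mathbf G)$. With probability at least $0.99-o(1)$,
$$\|\mathbf H\|_F\le Ca\rho,\qquad\|\mathbf H\|_{S_4}+\|\mathbf W\circ\mathbf H\|_{S_4}\le Car^{1/4}\tau,\qquad\|\mathbf H\|_\infty=o(\eta).$$
On the same event there is a matrix $\mathbf E$ of rank at most $2r$ with
$$\operatorname{rank}(\mathbf Z+\mathbf H+\mathbf E)\le k,\qquad\|\mathbf E\|_F\le Ca^2\rho/\theta'+o(\rho),\qquad\|\mathbf E\|_\infty=o(\eta).$$

*Proof.* Let $\mathbf N$ be $p\mathbf H/a$ or $p\mathbf W\circ\mathbf H/a$, and write $\mathbf N=\sum_eG_e\mathbf N_e$ as a sum over positions. The map $\mathbf G\mapsto\mathbf N$ has norm at most one and rank at most $2rn$. Hence $\mathbb E\mathbf N\mathbf N^\top$ and $\mathbb E\mathbf N^\top\mathbf N$ have spectral norm at most $d$ and trace at most $2rd$. Expanding over pairings, and using $\operatorname{tr}\big((\mathbf N_e\mathbf N_{e'}^\top)^2\big)\le\|\mathbf N_e\mathbf N_{e'}^\top\|_F^2$, gives
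$$\mathbb E\|\mathbf N\|_{S_4}^4\le\|\mathbb E\mathbf N\mathbf N^\top\|_F^2+2\|\mathbb E\mathbf N^\top\mathbf N\|_F^2+p\sum_e\|\mathbf N_e\|_F^4\le8rd^2.$$
Markov's inequality gives the Schatten bounds. The Frobenius bound follows because $\operatorname{rank}(\mathbf H)\le2r$.

Write $\mathbf Z=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ and $\mathbf H=\mathbf U\mathbf H_0\mathbf V^\top+\mathbf A\mathbf V^\top+\mathbf U\mathbf B^\top$, with $\mathbf U^\top\mathbf A=\mathbf V^\top\mathbf B=\mathbf 0$. Each entry of $\mathbf H_0,\mathbf A,\mathbf B$ is the inner product of $\mathbf G/p$ with a fixed element of $T$ of norm at most $a$. By incoherence, the entries of that element are at most $a\sqrt{2L/n}$. Bernstein's inequality then bounds all entries of $\mathbf H_0,\mathbf A,\mathbf B$ by $Ca\sqrt{\log n/p}$, with probability $1-o(1)$.

Set $\mathbf E=\mathbf A\boldsymbol\Sigma^{-1}\mathbf B^\top-\mathbf U\mathbf H_0\mathbf V^\top$, so that
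$$\mathbf Z+\mathbf H+\mathbf E=(\mathbf U\boldsymbol\Sigma+\mathbf A)\boldsymbol\Sigma^{-1}(\mathbf V\boldsymbol\Sigma+\mathbf B)^\top.$$
The entries of $\mathbf H$ and $\mathbf E$ are $\mathcal O(L\log n/\sqrt d)=o(\eta)$. Finally, $\|\mathbf E\|_F\le\|\mathbf H\|_{S_4}^2/(\theta'\tau)+\|\mathbf H_0\|_F$ and $\|\mathbf H_0\|_F=o(\rho)$. $\square$

### 4.2 A Matrix with a Hidden Completion

We need a matrix that has a completion of much lower rank if a formula is satisfiable, and is robustly rigid otherwise. Encoding equations in a Schur complement is a known device [26, 27], as is enforcing agreement along an expander [24]. The main point here is the uniform bound (4.3).

By the PCP theorem [2, 14], the following problem is NP-hard for some $\zeta_0>0$. The input is a formula with $m$ clauses, each on three distinct variables, in which every variable occurs five times. One must distinguish *satisfiable* formulas from *far* ones, for which every assignment violates at least $\zeta_0m$ clauses.

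**Lemma 4.3.** From such a formula, with $m$ large, one can construct in polynomial time a $K\times K$ matrix $\mathbf M$ of rank $r_0$, a set of positions $F$, and an integer $r_1\le r_0$, with $K\ge m$ and $r_1\ge cK$, such that the following hold.

1. The set $F$ is a union of rectangles of size at most $8\times1$, no two of which share a row or column. The nonzero singular values of $\mathbf M$ lie in $[c,C]$.
2. If the formula is satisfiable, there is a $0/1$ matrix $\mathbf Z$ supported on $F$ such that $\mathbf M+\mathbf Z$ has rank $r_0-r_1$ and nonzero singular values in $[c,C]$.
3. If the formula is far, then for every real $\mathbf Z$ supported on $F$ and every $\mathbf N$ of rank at most $r_0$,
$$\|\mathbf M+\mathbf Z-\mathbf N\|_F^2\ge c\,\Phi,\qquad\Phi:=\sum_{(i,j)\in F}\min(Z_{ij}^2,1).\tag{4.3}$$

*Proof.* **Step 1: A homogeneous system.** For each clause $i$, introduce a *switch* $t_i$ and seven variables $z_{i,a}$, one for each satisfying assignment $a$ of the clause. Impose the equations

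- $t_i=\sum_az_{i,a}$ for each clause $i$;
- $\sum_{a(x)=1}z_{i,a}=\sum_{a(x)=1}z_{j,a}$ whenever clauses $i$ and $j$ share a variable $x$;
- $t_i=t_j$ along the edges of an explicit bounded-degree expander on the clauses [17].

A satisfying assignment gives a $0/1$ solution in which every switch equals one.

Suppose the formula is far. Consider a $0/1$ vector that violates $\nu$ equations and has $s$ switches equal to one. It has at most $8(s+\nu)$ ones. If $s\le(1-\zeta_0/2)m$, expansion gives $\nu\ge cs$. Otherwise, at least $s-2\nu$ clauses have switch one and take part in no violated equation. These clauses select mutually consistent satisfying assignments, so $s-2\nu\le(1-\zeta_0)m$ and $\nu\ge\zeta_0m/4$. In both cases,
$$\text{the number of ones is at most }C\nu.\tag{4.4}$$

Now give each variable $u$ of the system a twin $u'$, and add the equation $u=u'$. Below, $u$ ranges over the original variables, $v$ over all variables, and $e$ over the equations. Each equation has at most eight variables, with coefficients $a_{ev}=\pm1$, and each variable occurs boundedly often. Choose $r_1=\lfloor m/h\rfloor$ disjoint groups $J$ of $h$ switches each. The universal constant $h$ is fixed in Step 4.

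**Step 2: The matrix.** Let $\mathcal K$ consist of the variables $v$ and the pairs $(e,v)$ with $v\in e$. Introduce real unknowns $x_v,y_u,y_{ev}$. The matrix $\mathbf P$ has columns indexed by $\mathcal K$ and a row for each $v$, $e$ and $J$. The matrix $\mathbf Q$ has rows indexed by $\mathcal K$ and a column for each $e$ and $u$. For $v\in e$, and for $u\in J$ in the entry $P_{J,u}$, set
$$P_{v,v}=x_v,\quad P_{v,(e,v)}=1,\quad P_{u',u}=1,\quad P_{e,(e,v)}=a_{ev},\quad P_{J,u}=1,$$
$$Q_{(e,v),e}=y_{ev},\quad Q_{v,e}=-1,\quad Q_{u,u}=y_u-1,\quad Q_{u',u}=-1.$$
All other entries are zero. Let $\mathbf C$ be the value of $\mathbf P\mathbf Q$ when all unknowns vanish, with its entries $(J,u)$ replaced by zero. Define
$$\mathbf M+\mathbf Z=\begin{pmatrix}\mathbf I&\mathbf Q\\ \mathbf P&\mathbf C\end{pmatrix}=\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf P&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&-\mathbf E\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf Q\\ \mathbf 0&\mathbf I\end{pmatrix},\tag{4.5}$$
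where $\mathbf E=\mathbf P\mathbf Q-\mathbf C$. Here $\mathbf Z$ holds the unknowns and $F$ is the set of their positions. We pad with zeros to obtain a square matrix.

The only entries of $\mathbf E$ that can be nonzero are the *residuals*
$$E_{v,e}=y_{ev}-x_v,\quad E_{e,e}=\sum_va_{ev}y_{ev},\quad E_{u',u}=y_u-x_{u'},\quad E_{u,u}=x_u(y_u-1),$$
and the *group entries* $E_{J,u}=y_u-1$ for $u\in J$.

At $\mathbf Z=\mathbf 0$ only the $r_1$ orthogonal group rows remain, so $r_0=|\mathcal K|+r_1$. If we set the unknowns $x_v,y_v,y_{ev}$ to the value of $v$ in a $0/1$ solution with all switches one, then $\mathbf E=\mathbf 0$. In both cases the outer factors of (4.5) and their inverses have bounded norm, because $\mathbf P$ and $\mathbf Q$ have bounded entries and boundedly many nonzero entries in each row and column. This proves parts 1 and 2.

**Step 3: The residuals control $\Phi$.** Let the formula be far. Give each row of $\mathbf P$ and each column of $\mathbf Q$ a *weight*, the maximum of one and the absolute values of its unknowns. Divide each entry of $\mathbf E$ by the weights of its row and column to obtain $\widehat{\mathbf E}$. Let $\widehat{\mathbf E}_1$ consist of the rows other than the group rows. It has bounded entries and boundedly many nonzero entries in each row and column, so $\|\widehat{\mathbf E}_1\|_2\le C$. We claim that
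$$\|\widehat{\mathbf E}_1\|_F^2\ge c_1\Phi,\tag{4.6}$$
where $c_1$, like all constants in this step, does not depend on $h$.

Call an entry of $\widehat{\mathbf E}_1$ *large* if it exceeds $1/64$ in absolute value. For a variable $u$ with twin equation $e$, consider the path formed by row $u$, column $e$, row $u'$ and column $u$. Suppose that none of the residuals at $(u,e)$, $(e,e)$, $(u',e)$, $(u',u)$, $(u,u)$ is large. The last of these forces one end of the path to have weight at most 2. If one member of the path has weight $A\le8$, the linear residuals show that the weight $A'$ of the next satisfies $A'\le A+(A+1)A'/64$, so $A'\le2A$. Hence all four weights are at most 16.

In the same way, an equation column has weight at most 32 if the rows of its variables have weight at most 16 and its residuals are not large. Since all degrees are bounded, at most $C\|\widehat{\mathbf E}_1\|_F^2$ unknowns exceed 32 in absolute value.

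Set those unknowns to zero. This changes $\Phi$ by at most $C\|\widehat{\mathbf E}_1\|_F^2$. Let $\nu$ be the sum of squares of the new, unnormalized residuals. Then $\nu\le C\|\widehat{\mathbf E}_1\|_F^2$.

Now $x_u-y_u$ is a signed sum of four residuals, and
$$\operatorname{dist}(x_u,\{0,1\})\le2|x_u(x_u-1)|\le2|E_{u,u}|+64|x_u-y_u|.$$
Round each $x_u$ to $\{0,1\}$ and give its twin the same value. The unknowns are at total squared distance at most $C\nu$ from the corresponding rounded values. The rounded vector therefore violates at most $C\nu$ equations, and by (4.4) it has at most $C\nu$ ones. So the new value of $\Phi$ is at most $C\nu$, which proves (4.6).

**Step 4: The rank budget cannot absorb the residuals.** Call a group *live* if at least $h/2$ of its switches have $|y_u|\le1/2$. The number $k$ of other groups is at most $8\Phi/h$. The live rows of $\widehat{\mathbf E}$ have disjoint supports, entries at most 2 in absolute value, and squared norms at least $h/8$. Let $\boldsymbol\Pi$ project onto their span. Since $\widehat{\mathbf E}_1$ has sparse rows, $\|\widehat{\mathbf E}_1\boldsymbol\Pi\|_F^2\le(C/h)\|\widehat{\mathbf E}_1\|_F^2$.

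Let $\boldsymbol\Pi'$ be any orthogonal projection of rank $r_1$, and put $\zeta=\operatorname{tr}\boldsymbol\Pi(\mathbf I-\boldsymbol\Pi')$. Then $\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Pi'\|_F^2=k+\zeta$, so
$$\|\widehat{\mathbf E}_1\boldsymbol\Pi'\|_F^2\le(C/h)\|\widehat{\mathbf E}_1\|_F^2+C(k+\zeta).$$
With $C$ still independent of $h$, it follows that
$$\|\widehat{\mathbf E}(\mathbf I-\boldsymbol\Pi')\|_F^2\ge\frac{h\zeta}8+\Big(1-\frac Ch\Big)\|\widehat{\mathbf E}_1\|_F^2-C(k+\zeta)\ge\frac{c_1\Phi}2$$
once $h$ is a large enough constant. Thus $\widehat{\mathbf E}$ is at squared distance at least $c_1\Phi/2$ from the matrices of rank at most $r_1$.

Finally, divide the rows and columns of $\mathbf M+\mathbf Z$ by their weights. This does not increase its distance from the matrices of rank at most $r_0$. The result factors as in (4.5), with $\widehat{\mathbf E}$ in place of $\mathbf E$ and with well-conditioned outer factors. Multiplying the middle identity block by a constant larger than $\|\widehat{\mathbf E}\|_2$ changes the distance by a bounded factor. After this, the distance of the middle factor from rank $r_0$ equals the distance of $\widehat{\mathbf E}$ from rank $r_1$. This proves (4.3). $\square$

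### 4.3 Proof of Theorem 3.3

We hide the positions $F$ under large logits, where an observed bit carries little information. These positions play the role of the small weights in [15].

Take $b=2K^{\lceil40/\delta\rceil}$ and $n=Kb$, so that $d\ge K^{40}$. Let $\boldsymbol\chi\in\{\pm b^{-1/2}\}^b$ have sum zero, and let $\mathbf F$ be the indicator matrix of $F$. Put
$$\beta=\alpha/3,\qquad\vartheta=e^{\beta/4},\qquad s=\vartheta\tau,\qquad\overline{\mathbf M}=\mathbf M\otimes\boldsymbol\chi\boldsymbol\chi^\top,$$
and draw the data from
$$\mathbf X^*=\beta\,\mathbf F\otimes\mathbf 1\mathbf 1^\top+s\overline{\mathbf M}.\tag{4.7}$$

The two terms have orthogonal row spaces and orthogonal column spaces. Hence $r=\operatorname{rank}(\mathbf F)+r_0$, which is of order $K$ and tends to infinity. The rows of $\mathbf U$ and $\mathbf V$ have squared norm at most $2/b\le L/n$. The second term has entries $o(\eta)$, and the nonzero singular values of the first are at least $\beta b$, where $s=o(b)$. So $\sigma_r(\mathbf X^*)\ge cs$, and Assumption 3.2 holds with $\theta=e^{\alpha/13}$ when $\alpha_0$ is large.

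Let $\mathcal F$ be the support of the first term. It has at most $8b$ positions in each row and column. Off $\mathcal F$ we have $W_{ij}=1/4-o(1)$, and on $\mathcal F$ we have $W_{ij}=(1+o(1))g'(\beta)$. We record two facts.

First, for every $\mathbf A$ of rank at most $k$ there is a matrix $\mathbf A^\circ$ of rank at most $k$, supported on $\mathcal F$, with
$$\|\mathbf A^\circ\|_F\le\|\mathbf A\|_F,\qquad\|\mathbf A-\mathbf A^\circ\|_F\le\sqrt2\,\|\mathbf A_{\mathcal F^c}\|_F.\tag{4.8}$$
Indeed, $\mathbf A_{\mathcal F}$ is block diagonal up to permutations, so it has a best rank $k$ approximation $\mathbf A^\circ$ supported on $\mathcal F$. This satisfies $\|\mathbf A_{\mathcal F}-\mathbf A^\circ\|_F\le\|\mathbf A_{\mathcal F}-\mathbf A\|_F$.

Second, let $T$ be the tangent space at a deterministic matrix of rank $k\le r$ whose singular vector matrices have squared row norms at most $2/b$. With probability $1-o(1)$,
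$$\frac2p\|\mathcal P_T\mathbf G\|_F^2=kn+o(rn),\qquad\|(\mathcal P_T\mathbf G)_{\mathcal F}\|_F=o(\sqrt{rd}).\tag{4.9}$$
To see this, note that the diagonal entries of $\mathcal P_T$ are at most $4/b$ and sum to $2kn-k^2$. Those indexed by $\mathcal F$ sum to at most $32n$. So $\|\mathcal P_T\mathbf G\|_F^2$ has mean $kd/2+o(rd)$ and variance $\mathcal O(rd)$, while $\mathbb E\|(\mathcal P_T\mathbf G)_{\mathcal F}\|_F^2\le32d$.

From now on, $T$ is the tangent space at $\mathbf X^*$, and
$$\mathbf R=\mathcal P_T^\perp\mathbf G,\qquad\boldsymbol\Delta=\widehat{\mathbf X}-\mathbf X^*,$$
where $\widehat{\mathbf X}$ is any minimizer. Note that $\|\mathbf R\|_2\le C\sqrt d$. The next three lemmas use Lemma 4.1 twice, Lemma 4.2 twice, and otherwise only events of probability $1-o(1)$. They therefore hold together, for all minimizers, with probability at least $0.9$.

**Lemma 4.4.** We have $\|\boldsymbol\Delta_{\mathcal F^c}\|_F\le C\alpha\rho$, $\|\boldsymbol\Delta\|_F=\mathcal O(\rho)$, and
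$$\ell(\boldsymbol\Delta)\le rn+\langle\mathbf R,\widehat{\mathbf X}\rangle+o(rn).$$

*Proof.* By (4.8), Lemma 4.1 applies on $\mathcal F^c$ with $(m,k)=(n,8r)$. Since $\operatorname{rank}(\boldsymbol\Delta_{\mathcal F})\le2rK$, it applies on $\mathcal F$ with $(m,k)=(8b,2rK)$. Adding the two bounds gives
$$0\le\ell(\boldsymbol\Delta)\le C\alpha rn-\frac{cp}\alpha\big(\|\boldsymbol\Delta_{\mathcal F^c}\|_F^2+e^{-\beta}\|\boldsymbol\Delta_{\mathcal F}\|_F^2\big),$$
which proves the norm bounds.

By (4.2), $\ell(\boldsymbol\Delta)\le\langle\mathbf G,\boldsymbol\Delta\rangle-p\sum_{\mathcal F^c}\bar\kappa_{ij}(\Delta_{ij})+o(rn)$. Let $\mathbf H=4\mathcal P_T\mathbf G/p$, whose entries are $o(\eta)$ by Lemma 4.2. Off $\mathcal F$, the tangent line at $H_{ij}$ gives
$$\bar\kappa_{ij}(\Delta_{ij})\ge\tfrac14H_{ij}\Delta_{ij}-\tfrac18H_{ij}^2-o(1)(H_{ij}^2+\Delta_{ij}^2).$$
Hence
$$\ell(\boldsymbol\Delta)\le\langle\mathbf R,\boldsymbol\Delta\rangle+\langle(\mathcal P_T\mathbf G)_{\mathcal F},\boldsymbol\Delta\rangle+\frac2p\|\mathcal P_T\mathbf G\|_F^2+o(rn).$$
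Now apply (4.9) and $\langle\mathbf R,\mathbf X^*\rangle=0$. $\square$

For a far formula, almost no rank is left over to follow $\mathbf R$.

**Lemma 4.5.** If the formula is far, then $\langle\mathbf R,\widehat{\mathbf X}\rangle\le C\alpha^2rn/\vartheta+o(rn)$.

*Proof.* Put $k=\alpha^2r/\vartheta^2$, so that $ks^2=\alpha^2\rho^2$ and $\sqrt d\,ks=\alpha^2rn/\vartheta$.

**Step 1: Removing the large term.** Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ project onto the orthogonal complements of the column and row spaces of $\mathbf F\otimes\mathbf 1\mathbf 1^\top$. Write $\widehat{\mathbf X}$ in $2\times2$ block form with respect to those spaces and their complements. The leading block has smallest singular value at least $\beta b-\mathcal O(\rho)\ge b$, and the off-diagonal blocks are blocks of $\boldsymbol\Delta$. The Schur complement $\mathbf X'$ of the leading block, viewed as an $n\times n$ matrix, therefore has rank at most $r_0$ and satisfies
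$$\|\mathbf X'-\boldsymbol\Pi_1\widehat{\mathbf X}\boldsymbol\Pi_2\|_*\le\|\boldsymbol\Delta\|_F^2/b=o(\tau).$$
Since $\mathbf R=\boldsymbol\Pi_1\mathbf R\boldsymbol\Pi_2$, it suffices to bound $\langle\mathbf R,\mathbf X'\rangle$.

The orthogonal projection $\mathbf A\mapsto\boldsymbol\Pi_1\mathbf A\boldsymbol\Pi_2$ preserves the space of matrices supported on $\mathcal F$, so it commutes with restriction to $\mathcal F^c$. By Lemma 4.4, $\boldsymbol\Delta'=\mathbf X'-s\overline{\mathbf M}$ satisfies
$$\|\boldsymbol\Delta'_{\mathcal F^c}\|_F^2\le Cks^2,\qquad\|\boldsymbol\Delta'\|_F=\mathcal O(\rho).$$

**Step 2: Gaussian compression.** Fix the data, and index the $b\times b$ blocks by $I,J\le K$. Let $\mathbf a_I,\mathbf a'_J$ be independent Gaussian vectors with mean $\boldsymbol\chi$ and covariance $\mathbf I-\boldsymbol\chi\boldsymbol\chi^\top$. Each has inner product one with $\boldsymbol\chi$ and second moment matrix $\mathbf I$.

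The $K\times K$ matrix with entries $\mathbf a_I^\top\mathbf X'_{IJ}\mathbf a'_J/s$ has rank at most $r_0$. It equals $\mathbf M+\boldsymbol\Psi$, where
$$\Psi_{IJ}=\mathbf a_I^\top\boldsymbol\Delta'_{IJ}\mathbf a'_J/s,\qquad\mathbb E\Psi_{IJ}^2=\|\boldsymbol\Delta'_{IJ}\|_F^2/s^2.$$
Applying (4.3) with $\mathbf Z=\boldsymbol\Psi_F$ gives $\sum_F\min(\Psi_{IJ}^2,1)\le C\sum_{F^c}\Psi_{IJ}^2$.

Each $\Psi_{IJ}$ is a Gaussian polynomial of degree at most two, so $\mathbb E\Psi_{IJ}^4\le81(\mathbb E\Psi_{IJ}^2)^2$. The Paley–Zygmund inequality then gives $\mathbb E\min(\Psi_{IJ}^2,1)\ge c\min(\mathbb E\Psi_{IJ}^2,1)$. Taking expectations, we obtain
$$\sum_{(I,J)\in F}\min\big(\|\boldsymbol\Delta'_{IJ}\|_F^2/s^2,\,1\big)\le Ck.$$
Call a block $(I,J)\in F$ *bad* if $\|\boldsymbol\Delta'_{IJ}\|_F>s$. There are at most $Ck$ bad blocks. Let $\mathbf D$ be $\boldsymbol\Delta'$ with the bad blocks set to zero. Then $\|\mathbf D\|_F^2\le Cks^2$.

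**Step 3: Only $Ck$ directions are free.** Let $c_2$ be a universal lower bound on the nonzero singular values of $\mathbf M$. Let $\mathcal V$ consist of the vectors $\mathbf v$ in the row space of $\overline{\mathbf M}$ such that

- $\mathbf v$ vanishes on the columns of the bad blocks;
- $\overline{\mathbf M}\mathbf v$ vanishes on the rows of the bad blocks;
- $\mathbf v$ is orthogonal to the right singular vectors of $\mathbf D$ with singular value above $c_2s/2$.

Each bad block imposes two linear conditions, so $\dim\mathcal V\ge r_0-Ck$. Let $\mathbf V_1$ and $\mathbf U_1$ be orthonormal bases of $\mathcal V$ and $\overline{\mathbf M}\mathcal V$.

Put $\mathbf A=s\overline{\mathbf M}+\mathbf D$ and $\mathbf C=\mathbf U_1^\top\mathbf A\mathbf V_1$. Then $\|\mathbf C^{-1}\|_2\le C/s$ and $\|\mathbf A\mathbf V_1\|_2\le Cs$. Define
$$\mathbf X''=\mathbf A\mathbf V_1\mathbf C^{-1}\mathbf U_1^\top\mathbf A,\qquad\mathbf N=\mathbf X'-\mathbf X''.$$
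Since $\mathbf X'\mathbf V_1=\mathbf A\mathbf V_1$ and $\mathbf U_1^\top\mathbf X'=\mathbf U_1^\top\mathbf A$, the matrix $\mathbf N$ is a Schur complement of $\mathbf X'$. Its rank is at most $r_0-\dim\mathcal V\le Ck$.

Every term of $\mathbf X''$ with an outer factor $\overline{\mathbf M}$ lies in $T$. Hence
$$\langle\mathbf R,\mathbf X''\rangle=\langle\mathbf R,\mathbf D\mathbf V_1\mathbf C^{-1}\mathbf U_1^\top\mathbf D\rangle\le C\sqrt d\,\|\mathbf D\|_F^2/s\le C\sqrt d\,ks.$$

To bound $\langle\mathbf R,\mathbf N\rangle$, we use the identity
$$\mathbf A-\mathbf X''=(\mathbf I-\mathbf A\mathbf V_1\mathbf C^{-1}\mathbf U_1^\top)\,\mathbf A(\mathbf I-\mathbf V_1\mathbf V_1^\top).$$
The first factor has bounded spectral norm, and $\overline{\mathbf M}(\mathbf I-\mathbf V_1\mathbf V_1^\top)$ has rank at most $Ck$. So $\|\mathbf A-\mathbf X''\|_F\le Cs\sqrt k$. As $\mathbf X'$ and $\mathbf A$ differ only on the bad blocks, we get $\|\mathbf N_{\mathcal F^c}\|_F\le Cs\sqrt k$ and $\|\mathbf N\|_F=\mathcal O(\rho)$.

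With $\mathbf N^\circ$ from (4.8), it follows that $\langle\mathbf R,\mathbf N-\mathbf N^\circ\rangle\le C\sqrt d\,ks$. Finally, $\|\mathbf G_{\mathcal F}\|_2\le C\sqrt{pb}$ with probability $1-o(1)$, and $pbk=\mathcal O(d)$. By (4.9),
$$\langle\mathbf R,\mathbf N^\circ\rangle\le\big(C\sqrt{pbk}+\|(\mathcal P_T\mathbf G)_{\mathcal F}\|_F\big)\|\mathbf N\|_F=o(rn).$$
Adding the three bounds completes the proof. $\square$

For a satisfiable formula, the freed rank produces a definite gain.

**Lemma 4.6.** If the formula is satisfiable, then $\ell(\boldsymbol\Delta)\ge rn+0.6\,r_1n-Crn/\vartheta-o(rn)$.

*Proof.* We exhibit a feasible matrix with this gain. Take $\mathbf Z$ from part 2 of Lemma 4.3, and put $\overline{\mathbf Z}=s\,\mathbf Z\otimes\boldsymbol\chi\boldsymbol\chi^\top$. The matrix $\mathbf X^*+\overline{\mathbf Z}$ has the form (4.7) with $\mathbf M+\mathbf Z$ in place of $\mathbf M$. It has rank $r-r_1$, and its nonzero singular values are at least $cs$. Let $T'$ be its tangent space, let $\mathbf H=4\mathcal P_{T'}\mathbf G/p$, and take $\mathbf E$ from Lemma 4.2.

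We use the Marchenko–Pastur theorem in the following form [4, Chapter 3]. If an $n\times n$ matrix has independent centered entries of variance one that are uniformly $o(\sqrt n)$, then the empirical law of its singular values divided by $\sqrt n$ tends to the quarter circle law on $[0,2]$.

This applies to the matrix with entries $G_{ij}/\sqrt{pW_{ij}}$, whose expected squared Frobenius distance from $2\mathbf G/\sqrt p$ is $o(n^2)$. Moreover, $\mathcal P_{T'}\mathbf G$ has rank at most $2r$. By the Hoffman–Wielandt and Weyl inequalities, with probability $1-o(1)$ the matrix $\mathcal P_{T'}^\perp\mathbf G$ has at least $cn$ singular values above $0.9\sqrt d$.

From the corresponding singular pairs $(\mathbf u_i,\mathbf v_i)$, form $r_1$ disjoint sets of size $m'=\lfloor cn/r_1\rfloor$. For the $j$th set, let
$$\bar{\mathbf u}_j=\frac1{\sqrt{m'}}\sum\pm\mathbf u_i,\qquad\bar{\mathbf v}_j=\frac1{\sqrt{m'}}\sum\pm\mathbf v_i,$$
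with the same signs in both sums. By Hoeffding's inequality, the signs can be chosen so that all coordinates are at most $C\sqrt{\log n/m'}$. Then $\mathbf N=4\tau\sum_j\bar{\mathbf u}_j\bar{\mathbf v}_j^\top$ has rank $r_1$, is orthogonal to $T'$, has entries $o(\eta)$, and satisfies
$$\langle\mathbf G,\mathbf N\rangle-\frac p8\|\mathbf N\|_F^2\ge3.6\,r_1n-2r_1n=1.6\,r_1n.$$

Let $\boldsymbol\Delta^\natural=\overline{\mathbf Z}+\mathbf H+\mathbf E+\mathbf N$. It has entries $o(\eta)$ and Frobenius norm at most $C\vartheta\rho$, and $\mathbf X^*+\boldsymbol\Delta^\natural\in\mathcal C_{\rm rank}(\alpha,r)$. On $\mathcal F$ we have $\kappa_{ij}(t)\le e^{-\beta}t^2$ for $|t|\le\eta$, and $\overline{\mathbf Z}$ vanishes off $\mathcal F$. So (4.2) gives
$$\ell(\boldsymbol\Delta^\natural)\ge\langle\mathbf G,\boldsymbol\Delta^\natural\rangle-\frac p8\|\mathbf H+\mathbf E+\mathbf N\|_F^2-C\vartheta^2e^{-\beta}rn-o(rn).$$

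The term $\langle\mathbf G,\overline{\mathbf Z}\rangle$ has variance $\mathcal O(rn)$, so it is $o(rn)$ with probability $1-o(1)$. By (4.9), $\mathbf H$ contributes $(r-r_1)n+o(rn)$. The matrix $\mathbf N$ is orthogonal to $\mathbf H$ and contributes at least $1.6\,r_1n$. The terms involving $\mathbf E$ are at most $Crn/\vartheta+o(rn)$ in absolute value. Since $\vartheta^2e^{-\beta}=\vartheta^{-2}$, the lemma follows. $\square$

We can now finish the reduction.

*Proof of Theorem 3.3.* Recall that $r_1\ge cr$ and $\vartheta=e^{\alpha/12}$. Choose $\alpha_0$ so that $\alpha^2/\vartheta$ is sufficiently small for all $\alpha\ge\alpha_0$. For large formulas, Lemmas 4.4–4.6 give the following with probability at least $0.9$.

**Case 1:** The formula is far. Then $\ell(\boldsymbol\Delta)\le rn+0.1\,r_1n$ and $\langle\mathbf R,\widehat{\mathbf X}\rangle\le0.1\,r_1n$.

**Case 2:** The formula is satisfiable. Then $\ell(\boldsymbol\Delta)\ge rn+0.5\,r_1n$ and $\langle\mathbf R,\widehat{\mathbf X}\rangle\ge0.4\,r_1n$.

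Given a formula, we construct $\mathbf X^*$, sample the data, and compute $f_\Omega(\mathbf X^*)$ and $\mathbf R$, all in polynomial time. A solution of (V) or (F) determines $\ell(\boldsymbol\Delta)$ to within $\varepsilon_0rn$.

Given a solution of (D), let $\mathbf X_r$ be its best rank $r$ approximation. Then $\|\mathbf X_r-\widehat{\mathbf X}\|_F\le2\varepsilon_0\rho$, so
$$|\langle\mathbf R,\mathbf X_r-\widehat{\mathbf X}\rangle|\le C\sqrt d\cdot\sqrt{2r}\cdot2\varepsilon_0\rho\le C\varepsilon_0rn.$$
For a small universal $\varepsilon_0$, each task therefore separates the two cases with probability at least $2/3-0.1>0.55$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. The reduction knows $\mathbf X^*$ and can pass it to the algorithm. $\square$

### 4.4 Proof of Theorem 3.5

Here $\Gamma$ denotes a quantity at most $e^{C\alpha}$ that may change from line to line and does not depend on $\Lambda$ or $n$. By the choice of $C_0$, we may assume that $\Lambda$ exceeds each of these finitely many quantities. Let $T$ be the tangent space at $\mathbf X^*$, and put
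$$\gamma=g'(\alpha),\qquad\widehat{\boldsymbol\Delta}=\widehat{\mathbf X}-\mathbf X^*,\qquad\boldsymbol\Delta^t=\mathbf X^t-\mathbf X^*.$$

Let $\mathbf S^*=\mathbf U\mathbf V^\top$ and $\varphi(\mathbf X)=\|\mathbf X\|_*-\langle\mathbf S^*,\mathbf X\rangle$. By duality, $\varphi(\mathbf X)\ge\|\mathcal P_T^\perp\mathbf X\|_*$. If $\mathbf S$ is formed from $\mathbf X$ as in Algorithm 1, then $\langle\mathbf S-\mathbf S^*,\mathbf X\rangle\ge0$, and so
$$\frac{\theta\tau}2\|\mathbf S-\mathbf S^*\|_F^2\le\langle\mathbf S^*-\mathbf S,\mathbf X^*\rangle\le\langle\mathbf S-\mathbf S^*,\mathbf X-\mathbf X^*\rangle.$$
Consequently,
$$\|\mathbf S-\mathbf S^*\|_F\le\frac{2\|\mathbf X-\mathbf X^*\|_F}{\theta\tau},\qquad\varphi(\mathbf X)\le\frac{2\|\mathbf X-\mathbf X^*\|_F^2}{\theta\tau}\ \text{ if }\operatorname{rank}(\mathbf X)\le r.\tag{4.10}$$

**Step 1: Statistical error.** Apply Lemma 4.1 to the set of all positions, with $w_-=\gamma$ and $k=25r$. Since $\ell(\widehat{\boldsymbol\Delta})\ge0$, we get $\|\widehat{\boldsymbol\Delta}\|_F\le\Gamma\rho$ and $\ell(\widehat{\boldsymbol\Delta})\le\Gamma rn$.

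Since $\lambda\ge2\|\mathbf G\|_2$, the optimality of $\mathbf X^1$ gives
$$\lambda\big(\|\mathcal P_T^\perp\boldsymbol\Delta^1\|_*-\sqrt r\|\boldsymbol\Delta^1\|_F\big)\le\ell(\boldsymbol\Delta^1)\le\frac\lambda2\|\boldsymbol\Delta^1\|_*.$$
Hence $\|\boldsymbol\Delta^1\|_*\le5\sqrt r\|\boldsymbol\Delta^1\|_F$. Lemma 4.1 now yields $\|\boldsymbol\Delta^1\|_F\le\Gamma\Lambda\rho$ and $|\ell(\boldsymbol\Delta^1)|\le\Gamma\Lambda^2rn$. This step only needs $\Lambda\ge C$, which justifies Remark 3.4.

**Step 2: The second iterate is nearly tangent.** Compare $\mathbf X^2$ with $\widehat{\mathbf X}$ in the second program. By (4.10) and $\theta=\Lambda^3$,
$$\begin{aligned}\ell(\boldsymbol\Delta^2)-\lambda\varphi(\mathbf X^2)&\ge\ell(\widehat{\boldsymbol\Delta})-\lambda\varphi(\widehat{\mathbf X})-\lambda\|\mathbf S^1-\mathbf S^*\|_F\|\boldsymbol\Delta^2-\widehat{\boldsymbol\Delta}\|_F\\&\ge\ell(\widehat{\boldsymbol\Delta})-\frac\Gamma\Lambda\sqrt{rd}\,(\rho+\|\boldsymbol\Delta^2\|_F).\end{aligned}\tag{4.11}$$
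We also have $\ell(\boldsymbol\Delta^2)\le C\sqrt d\,\big(\sqrt{2r}\|\boldsymbol\Delta^2\|_F+\varphi(\mathbf X^2)\big)$. Therefore $\varphi(\mathbf X^2)\le(C/\Lambda)\sqrt r\,(\rho+\|\boldsymbol\Delta^2\|_F)$.

If $\|\boldsymbol\Delta^2\|_F\ge\rho$, then $\|\boldsymbol\Delta^2\|_*\le5\sqrt r\|\boldsymbol\Delta^2\|_F$, and Lemma 4.1 with (4.11) gives $\|\boldsymbol\Delta^2\|_F\le\Gamma\rho$. In all cases, then,
$$\ell(\boldsymbol\Delta^2)\ge\ell(\widehat{\boldsymbol\Delta})-\Gamma rn/\Lambda,\tag{4.12}$$
and both $\boldsymbol\Delta^2$ and $\widehat{\boldsymbol\Delta}$ lie in the deterministic set
$$\mathcal D=\big\{\boldsymbol\Delta:\|\mathbf X^*+\boldsymbol\Delta\|_\infty\le\alpha,\ \|\boldsymbol\Delta\|_F\le\Gamma\rho,\ \|\mathcal P_T^\perp\boldsymbol\Delta\|_*\le\Gamma r\tau/\Lambda\big\}.$$

**Step 3: Removing the sampling.** For $\boldsymbol\Delta\in\mathcal D$, write $\mathcal P_T\boldsymbol\Delta=\mathbf A\mathbf V^\top+\mathbf U\mathbf B^\top$, where $\mathbf A=\boldsymbol\Delta\mathbf V$ and $\mathbf B=(\mathbf I-\mathbf V\mathbf V^\top)\boldsymbol\Delta^\top\mathbf U$. Call a row of $\mathbf A$ or $\mathbf B$ *heavy* if its norm exceeds $\eta^3\sqrt{n/L}$. Let $\boldsymbol\Delta'$ be $\mathcal P_T^\perp\boldsymbol\Delta$ plus the contribution of the heavy rows. Then $\|\boldsymbol\Delta-\boldsymbol\Delta'\|_\infty\le2\eta^3$.

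The norms of the heavy rows sum to at most $\Gamma\rho^2\eta^{-3}\sqrt{L/n}$. By Bernstein's inequality, the largest row norm of $\boldsymbol\Xi\mathbf V$ and $\boldsymbol\Xi^\top\mathbf U$ has expectation at most $C\sqrt{rp\log n}$. Thus
$$\mathbb E\sup_{\boldsymbol\Delta\in\mathcal D}|\langle\boldsymbol\Xi,\boldsymbol\Delta'\rangle|\le\frac{\Gamma rn}\Lambda+\Gamma rn\,\eta^{-3}\sqrt{\frac{rL\log n}d}\le\frac{\Gamma rn}\Lambda+o(rn).$$

Let $\phi_{ij}(t)=(\kappa_{ij}-\bar\kappa_{ij})\big(\operatorname{sign}(t)(|t|-2\eta^3)_+\big)$. The function $\kappa_{ij}-\bar\kappa_{ij}$ is 1-Lipschitz, vanishes on $[-\eta,\eta]$, and increases away from this interval. So $\phi_{ij}$ is 1-Lipschitz, and
$$0\le(\kappa_{ij}-\bar\kappa_{ij})(\Delta_{ij})-\phi_{ij}(\Delta'_{ij})\le4\eta^3\,\mathbb 1\{|\Delta_{ij}|>\eta\}\le4\eta\Delta_{ij}^2.$$
Apply (4.1) to $\phi_{ij}(\Delta'_{ij})$ and (4.2) to $\bar\kappa_{ij}(\Delta_{ij})$. With probability at least $0.98$, for all $\boldsymbol\Delta\in\mathcal D$,
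$$\ell(\boldsymbol\Delta)\le q(\boldsymbol\Delta)+\Gamma rn/\Lambda,\qquad q(\boldsymbol\Delta):=\langle\mathbf G,\boldsymbol\Delta\rangle-p\sum\kappa_{ij}(\Delta_{ij}).\tag{4.13}$$

**Step 4: A common linear approximation.** Let $\mathbf H\in T$ solve $\mathcal P_T(\mathbf G-p\mathbf W\circ\mathbf H)=\mathbf 0$. Lemma 4.2 applies with $a=1/\gamma$. For $\boldsymbol\Delta\in\mathcal D$, the entries of $\mathbf X^*+\mathbf H$ and $\mathbf X^*+\boldsymbol\Delta$ lie in $[-\alpha,\alpha]$, where $g'\ge\gamma$. Moreover, $\kappa'_{ij}(H_{ij})=(1+o(1))W_{ij}H_{ij}$. Therefore
$$q(\boldsymbol\Delta)\le q(\mathbf H)+\langle\mathbf G-p\mathbf W\circ\mathbf H,\mathcal P_T^\perp\boldsymbol\Delta\rangle-\frac{\gamma p}2\|\boldsymbol\Delta-\mathbf H\|_F^2+o(rn).\tag{4.14}$$
By Hölder's inequality and $\|\cdot\|_{S_{4/3}}^2\le\|\cdot\|_*\|\cdot\|_F$, the inner product is at most
$$\frac{\Gamma rn}\Lambda+\Gamma r^{1/4}\sqrt d\,\Big(\frac{r\tau}\Lambda\,\rho\Big)^{1/2}\le\frac{\Gamma rn}{\sqrt\Lambda}.$$

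For a lower bound, take $\mathbf E$ from Lemma 4.2. The matrix $\mathbf X^*+\mathbf H+\mathbf E$ is feasible, and the entries of $\mathbf H+\mathbf E$ are $o(\eta)$. By (4.2),
$$\ell(\widehat{\boldsymbol\Delta})\ge q(\mathbf H)-\big(C\sqrt{rd}+p\|\mathbf H\|_F+p\|\mathbf E\|_F\big)\|\mathbf E\|_F-o(rn)\ge q(\mathbf H)-\frac{\Gamma rn}\Lambda.$$
Combining this with (4.12)–(4.14), we find for both $\boldsymbol\Delta=\widehat{\boldsymbol\Delta}$ and $\boldsymbol\Delta=\boldsymbol\Delta^2$ that
$$-\frac{\Gamma rn}\Lambda\le\ell(\boldsymbol\Delta)-q(\mathbf H)\le\frac{\Gamma rn}{\sqrt\Lambda}-\frac{\gamma p}2\|\boldsymbol\Delta-\mathbf H\|_F^2.$$
Hence $|f_\Omega(\mathbf X^2)-f_\Omega(\widehat{\mathbf X})|\le\Gamma\Lambda^{-1/2}rn$ and $\|\mathbf X^2-\widehat{\mathbf X}\|_F\le\Gamma\Lambda^{-1/4}\rho$. For large $C_0$ we have $\Gamma\Lambda^{-1/4}\le\varepsilon$. The events used hold together with probability at least $0.9$, which completes the proof. $\square$

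## 5 Conclusions

We showed that the rank constrained maximum likelihood estimator for one bit matrix completion is NP-hard to approximate below the scale of the statistical error, even on data generated by the model. Its value and location can be approximated to any fixed fraction of that scale once the weakest factor is a large enough constant multiple of the noise level. For small fixed accuracy, the critical multiple is $e^{\Theta(\alpha)}$.

The lower bound uses the logistic link, a large constant $\alpha$, and a rank that grows as a small power of $n$. The cases of bounded rank and of small $\alpha$ remain open, as does the exact location of the transition.
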